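# Nearly Tight Bounds for Deterministic Coloring with Private Color Names in the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bamberger, Kuhn and Maus [PODC 2020] derandomized random color trials to solve $(\mathit{degree}+1)$-list coloring in $D\cdot\operatorname{polylog} n$ CONGEST rounds, where $D$ is the diameter. We show that their result does not extend to the variant in which each node privately names its colors on each incident edge, and two neighbors must pick colors with different names on their common edge. The greedy algorithm and the $O(\log n)$-round randomized algorithm still work for this variant. However, deterministic algorithms with $B$-bit messages need $\Omega(\sqrt{n/B}/\log^3 n)$ rounds on the complete graph, even to color a constant fraction of the nodes.

The bound holds in CONGEST with $D=1$ and in the unicast CONGESTED CLIQUE. In the latter model we match it up to polylogarithmic factors. The hard inputs contain at least $n(n-1)$ names per node, and the bound does not apply to ordinary list coloring.

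## 1 Introduction

Consider a network of $n$ processors that form a graph $G=(V,E)$ of maximum degree $\Delta$ and diameter $D$. Nodes have unique $O(\log n)$-bit identifiers and unlimited computational power. In every synchronous round, each node may send a separate message to each neighbor. The LOCAL model allows messages of any length, and the CONGEST model allows $O(\log n)$ bits. In the (unicast) CONGESTED CLIQUE, all pairs of nodes may exchange such messages, so it coincides with CONGEST when $G=K_n$. We also consider both bounded models with a general bandwidth of $B$ bits.

In LOCAL, every locally checkable problem with a polylogarithmic-time randomized algorithm has a polylogarithmic-time deterministic one [GHK18, RG20]. With small bandwidth, derandomization has largely proceeded one problem at a time [CPS17, BKM20].

**Derandomizing Color Trials.** The starting point of Bamberger, Kuhn and Maus [BKM20] is a zero-round process in which every node $v$ picks a random color from its list $L(v)$ of size $\deg(v)+1$. If the choices are pairwise independent, the expected number of conflicts at $v$ is

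$$\sum_{u\sim v}\frac{|L(u)\cap L(v)|}{|L(u)|\,|L(v)|}\le\frac{\deg(v)}{|L(v)|}<1. \tag{1}$$

They observe that applying conditional expectations to (1) would require neighbors to exchange their lists. They avoid this by choosing colors bit by bit, which uses a further fact: a color has the same binary representation on every edge.

This fact plays no role in the greedy algorithm, in the randomized algorithm, or in the bound (1). One may therefore hope for a derandomization that does without it. We show that there is none with polylogarithmic time and bandwidth.

### 1.1 Our Lower Bound

We write $[k]=\{0,\dots,k-1\}$. Logarithms are to base 2.

**Definition 1.1 (Coloring with private names).** Every node $v$ has colors $[\ell_v]$, where $\ell_v\ge\deg(v)+1$. For every neighbor $u$, it holds an injective map $x_v(\cdot,u):[\ell_v]\to[C]$, where $C=\operatorname{poly} n$. We call $x_v(a,u)$ the *name* of color $a$ on the edge $\{u,v\}$. Initially, only $v$ knows $x_v$. Color $a$ of $v$ *conflicts* with color $b$ of $u$ if $x_v(a,u)=x_u(b,v)$. Every node must choose a color so that no conflict arises.

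Ordinary $(\mathit{degree}+1)$-list coloring is the case in which $x_v(a,u)$ does not depend on $u$. In general, a colored neighbor blocks at most one color of $v$, and one message tells $v$ which. Hence every instance can be solved greedily, and a solution can be checked in one round. The bound (1) also holds, with the two sets of names on an edge in place of the two lists.

**Theorem 1.2.** *There is a constant $c$ such that the following holds for all sufficiently large $n$, all $n\le\ell\le n^3$, and all integers $B,T\ge1$. Consider a deterministic $T$-round algorithm for coloring with private names that uses $B$-bit messages and lets every node output a color. There is an instance on $K_n$, with $\ell$ colors per node and $C=n\ell^2$, on which every set of nodes with pairwise non-conflicting outputs has size at most*

$$c\cdot T\sqrt{nB}\,\log^3 n .$$

Thus coloring a constant fraction of the nodes takes $\Omega(\sqrt{n/B}/\log^3n)$ rounds. For $B=O(\log n)$ this is $\Omega(\sqrt n/\log^{3.5}n)$. Neither the main theorem of [BKM20], nor its partial coloring lemma, nor its CONGESTED CLIQUE algorithm extends to private names.

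The theorem also shows that polylogarithmic time requires messages of $n/\operatorname{polylog} n$ bits. Up to polylogarithmic factors, this is the cost of sending a whole $(\mathit{degree}+1)$-list over an edge, which is the step that [BKM20] set out to avoid.

Randomized algorithms solve the problem in $O(\log n)$ CONGEST rounds. For $\ell=n^3$ they need no communication and only a shared seed of $O(\log n)$ bits (Observation 3.1). This seed length is optimal up to a constant factor.

**Corollary 1.3.** *Suppose that an algorithm uses $\operatorname{polylog} n$ rounds, $\operatorname{polylog} n$ bandwidth and $\sigma$ random bits in total. If it solves every instance with the parameters of Theorem 1.2 with positive probability, then $\sigma\ge\log n-O(\log\log n)$.*

### 1.2 Our Upper Bounds

Theorem 1.2 is tight up to polylogarithmic factors.

**Theorem 1.4.** *For $B\ge\log n$, coloring with private names can be solved deterministically on every input graph in $O\big((1+\sqrt{n\log n/B})\log^2n\big)$ rounds of the CONGESTED CLIQUE with bandwidth $B$.*

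The proof uses the following result. It shows that the hardness comes from the names being private, and not merely from their varying between edges.

**Theorem 1.5.** *Suppose that both endpoints of every edge know which pairs of their colors conflict. Then the problem of Definition 1.1 can be solved deterministically in $O(D\log^2n)$ CONGEST rounds on connected graphs, and in $O(\log^2 n)$ CONGESTED CLIQUE rounds.*

On $K_n$ with $O(\log n)$-bit messages, the complexities are as follows.

| Problem | Deterministic | Randomized |
|---|---|---|
| Ordinary lists | $O(1)$ [CCDM23] | $O(1)$ |
| Conflicts known to both endpoints | $O(\log^2 n)$ | $O(\log n)$ |
| Private names | $\tilde\Theta(\sqrt n)$ | $O(\log n)$ |

### 1.3 Related Work

**Deterministic Distributed Coloring:** For ordinary $(\mathit{degree}+1)$-list coloring in CONGEST, Ghaffari and Kuhn [GK21] achieved $O(\log^2\Delta\log n)$ rounds when $C=\operatorname{poly}\Delta$. Fuchs and Kuhn [FK26] achieved $O(\sqrt\Delta\log(1+C/\Delta)+\log^*n)$ rounds. In the CONGESTED CLIQUE, a constant number of rounds suffices [CDP20, CCDM23].

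Combinatorially, Definition 1.1 is correspondence coloring [DP18], a special case of conflict coloring [FHK16]. The difference is that the correspondence on an edge is split between its endpoints, as it is for ordinary lists.

**Lower Bounds:** Balliu et al. [BBD+26] recently proved that deterministic $O(\Delta)$-coloring needs $\Omega(\sqrt{\log n/\log\log n})$ LOCAL rounds. This bound carries over to our problem. Locality arguments cannot give more than a polylogarithmic bound for it [RG20], and they give nothing on $K_n$. We know of no earlier superconstant lower bound for a greedily solvable coloring problem in the unicast CONGESTED CLIQUE.

When the input is just a graph, strong lower bounds in that model would imply new circuit lower bounds [DKO14]. We avoid this barrier because our inputs are larger. For large inputs, equality testing between two nodes already separates deterministic from randomized algorithms. Such an argument based on the volume of communication cannot work here, since the greedy algorithm sends only $O(\log n)$ bits over each edge in total.

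Related gaps are known for bipartite matching, for simultaneous messages [DNO14] and for rounds of demand queries [Nis21, MMS26].

**Techniques:** We restore the density of a family of inputs as in query-to-communication lifting [GPW17], on a binary-counter schedule in the spirit of [BS80]. We also use Marton's entry-by-entry coupling [Mar86], Finner's inequality [Fin92], and the union bound by which random correspondences defeat short lists [Ber16]. The main new ingredient is the ordering argument of Lemmas 2.2 and 2.3. It controls the coupling on every color of a node at once, rather than on an average color.

Theorem 1.5 combines Luby's priority by degree [Lub86] with seed fixing as in [CPS17, BKM20].

### 1.4 Our Lower Bound in a Nutshell

**Fixing few colors per round.** View the input of a node as a matrix with one row per color and one column per neighbor. An adversary keeps, for every node, a family of matrices consistent with the messages sent so far. Some rows are fixed, and the others are still close to random.

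A row is fixed once the messages have revealed about $\sqrt{nB}$ bits about it. A node sends about $nB$ bits per round, so about $h=\sqrt{nB}$ of its rows are fixed in an average round.

**Colors fixed together conflict.** The adversary tries to match the newly fixed rows at random across every edge. After that, only $\tilde O(h)$ nodes can use colors fixed in this round without a conflict. Summing over the rounds gives the theorem.

**The main difficulty.** Earlier messages constrain the rows. For example, they may have revealed that one row is the sum of the others. A standard coupling then follows the random matchings on most rows, but may miss them entirely on one row, and the algorithm needs only one good row per node. We cut the rows into blocks and find an order of the blocks in which every row can be steered almost everywhere.

## 2 The Lower Bound on the Complete Graph

Throughout this section, $G=K_n$, $n$ is sufficiently large, $n\le\ell\le n^3$ and $C=n\ell^2$. The input of a node is an $\ell\times(n-1)$ matrix over $[C]$ with distinct entries in each column. We identify colors with rows. A row has $Q:=C^{n-1}$ possible values. The standard facts (F1)–(F3) are stated in Section 5.

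For a nonempty family $F$ of matrices, $x\in F$, and a set $S$ of positions, let $F[x,S]$ consist of the members of $F$ that agree with $x$ on $S$. Define the *bias*

$$\beta_F(x,S):=\log\frac{C^{|S|}\,|F[x,S]|}{|F|}.$$

We say that $F$ is *$\kappa$-spread* on a set $R$ of rows if

$$|F[x,J]|\le(2^\kappa/Q)^{|J|}\,|F|$$

for all $x\in F$ and all sets of rows $J\subseteq R$. Here $|J|$ counts rows. If a set $S$ of positions lies within $r$ rows of $R$, then summing over all ways to complete these rows gives

$$\beta_F(x,S)\le\kappa r. \tag{2}$$

Our main technical result is that spread rows can be made to conflict.

**Lemma 2.1.** *There is a constant $c_0$ such that the following holds for all $\kappa\ge1$ and all integers $h\ge1$. For every node $v$, suppose we are given*

- *a set $R_v$ of at most $h$ rows,*
- *a family $F_v$ that is $\kappa$-spread on $R_v$, and*
- *a subfamily $F'_v\subseteq F_v$ with $|F'_v|\ge n^{-4h}|F_v|$.*

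*Then there are inputs $x_v\in F'_v$ with the following property. Whenever the nodes $v$ of a set $U$ choose pairwise non-conflicting colors $a_v\in R_v$, we have*

$$|U|\le c_0(\kappa\log n+h\log^3n).$$

We first derive the theorem from the lemma. The lemma is proved at the end of this section.

**Proof of Theorem 1.2.** We may assume $T<n$. Regard the output as step $T+1$. The *action* of a node in step $t$ is the tuple of all messages that it sends if $t\le T$, and its output if $t=T+1$. With $W:=2nB$, there are at most $2^{W-1}$ possible actions in a step. Once all earlier actions of all nodes are fixed, the action of a node is a function of its input.

Let $\operatorname{ones}(t)$ be the number of ones in the binary representation of $t$. For $t\ge1$, let $d(t)$ be the largest power of two dividing $t$. Put

$$\kappa:=\sqrt W\log n,\qquad \kappa_t:=(1+\operatorname{ones}(t))\,\kappa,\qquad h_t:=d(t)\lceil W/\kappa\rceil .$$

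For every node, omitted from the notation, we construct nonempty families $F_0\supseteq F_1\supseteq\cdots$ and sets of rows $\emptyset=I_0\subseteq I_1\subseteq\cdots$ with these properties.

1. All members of $F_t$ agree on the rows $I_t$, and $F_t$ is $\kappa_t$-spread on the other rows.
2. For $t\ge1$, all members of $F_t$ lead to the same action in step $t$, given the actions fixed earlier.
3. For $t\ge1$, we have $|F_t|\ge2^{-W}(2^{\kappa_t}/Q)^{|I_t\setminus I_{t-1}|}\,|F_{t-1}|$.

Let $F_0$ consist of all valid inputs. A uniformly random matrix repeats an entry in some column with probability at most $n\ell^2/(2C)=1/2$. So $F_0$ contains at least half of all matrices and is $1$-spread, which gives property 1 for $t=0$.

Suppose that the construction has reached step $t-1$. Call a pair $(F_t,I_t)$ with $F_t\subseteq F_{t-1}$, $I_t\supseteq I_{t-1}$ and properties 1–3 a *successor*. Call $I_t\setminus I_{t-1}$ its *new rows*.

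*Successors cover at least half of $F_{t-1}$.* Otherwise, some family $H$ of at least $2^{-W}|F_{t-1}|$ uncovered matrices leads to a single action. Choose an inclusion-maximal set $J$ of rows outside $I_{t-1}$ such that some $x\in H$ satisfies

$$|H[x,J]|\ge(2^{\kappa_t}/Q)^{|J|}\,|H|.$$

The empty set qualifies, so $J$ exists. By maximality, $H[x,J]$ is $\kappa_t$-spread on the rows outside $I_{t-1}\cup J$. Thus $(H[x,J],I_{t-1}\cup J)$ is a successor that consists of uncovered matrices, a contradiction.

*Every successor has at most $h_t$ new rows.* Let $t_0:=t-d(t)$ and $k:=|I_t\setminus I_{t_0}|$. Since $2d(t)$ divides $t_0$, we have $\kappa_i\ge\kappa_{t_0}+\kappa$ for all $t_0<i\le t$. Property 3 for these steps and the spreadness of $F_{t_0}$ give

$$2^{-d(t)W}\left(\frac{2^{\kappa_{t_0}+\kappa}}{Q}\right)^{k}\le\frac{|F_t|}{|F_{t_0}|}\le\left(\frac{2^{\kappa_{t_0}}}{Q}\right)^{k}.$$

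Hence $k\le d(t)W/\kappa\le h_t$.

*Choosing the successors.* There are at most $(\ell+1)^{h_t}$ possible sets of new rows. So for some set $R$, the union $F'$ of the successors with new rows $R$ satisfies

$$|F'|\ge\tfrac12(\ell+1)^{-h_t}|F_{t-1}|\ge n^{-4h_t}|F_{t-1}|.$$

Choose such $R$ and $F'$ at every node, and apply Lemma 2.1 with parameters $\kappa_{t-1}$ and $h_t$. At each node, take a successor with new rows $R$ that contains the matrix provided by the lemma.

The rows $R$ keep their values from now on. Therefore, in the final instance, any set of nodes that use non-conflicting colors fixed in step $t$ has size at most

$$s_t:=c_0(\kappa_{t-1}\log n+h_t\log^3n).$$

*The final instance.* After step $T+1$, the output $a$ of each node is determined. Put $R=\{a\}$ if $a\notin I_{T+1}$, and $R=\emptyset$ otherwise. Apply Lemma 2.1 once more, with $h=1$ and $F'=F=F_{T+1}$, and use the resulting matrices as inputs. By property 2 and induction on the steps, the algorithm performs exactly the actions that we fixed.

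Split a set of nodes with non-conflicting outputs according to the step in which their output row was fixed, with one more class for rows that were never fixed. The size of the set is at most

$$\sum_{t=1}^{T+1}s_t+c_0(\kappa_{T+1}\log n+\log^3n).$$

We have $\kappa_t=O(\kappa\log n)$ and $\sum_{t\le T+1}d(t)=O(T\log n)$. So the total is

$$O\big(T\kappa\log^2n+T(W/\kappa)\log^4n\big)=O\big(T\sqrt{nB}\log^3n\big).\qquad\blacksquare$$

**General Idea for Lemma 2.1:** We sample each $x_v$ entry by entry. Whenever the next entry is almost uniform given the earlier ones, it can be made equal to a random target that is shared with a neighbor. Sections 2.1 and 2.2 arrange for this to be possible almost everywhere in every row. Section 2.3 chooses the targets.

The lemma is trivial if $h>n$, so we assume $h\le n$. We put $L:=1200\lceil\log n\rceil$.

### 2.1 Ordering the Blocks

**Lemma 2.2.** *Let $\mathcal A$ be a finite set of blocks, partitioned into at most $h$ rows, and let $K>0$. Let $f:2^{\mathcal A}\to\mathbb R_{\ge0}$ be monotone, with $f(S)\le Kr$ whenever $S$ meets at most $r$ rows. Then there is an ordering $A_1,A_2,\dots$ of $\mathcal A$ and a set of bad blocks, at most $\log h$ in each row, such that every other block $A_i$ satisfies*

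$$f(\{A_1,\dots,A_i\})-f(\{A_1,\dots,A_{i-1}\})\le2K.$$

**Proof.** We build the order from the back, starting with $S=\mathcal A$. If some $A\in S$ has $f(S)-f(S\setminus\{A\})\le2K$, remove it. Otherwise, among the rows that meet $S$, choose one with the fewest bad blocks so far. Remove one of its blocks from $S$ and declare that block bad.

Let $m_i$ be the number of rows that end with at least $i$ bad blocks, so $m_0\le h$. Suppose $i\ge1$ and $m_i>0$. Consider the moment just before a row first receives its $i$-th bad block. Every row that meets $S$ already has at least $i-1$ bad blocks, so $f(S)\le Km_{i-1}$.

From this moment on, at least $m_i$ bad blocks are removed, and each lowers $f$ by more than $2K$. The value of $f$ never increases and stays nonnegative. Hence $m_i<m_{i-1}/2$. It follows that $m_i\ge1$ implies $2^i<h$. $\blacksquare$

### 2.2 Almost Uniform Entries in Every Row

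Suppose that $x$ is uniform in some family and that its entries in certain positions are revealed in a fixed order. For such a position $e$, let $p_e$ be the distribution of $x_e$ given the entries revealed before it. Let $\tau_e$ be the total variation distance between $p_e$ and the uniform distribution on $[C]$. Both $p_e$ and $\tau_e$ are determined by the earlier entries.

**Lemma 2.3.** *Let $R\neq\emptyset$, $F$ and $F'$ be as in Lemma 2.1 for one node. Let each row of $R$ be partitioned into $L$ blocks, some possibly empty. There are a nonempty $F''\subseteq F'$, an order of the positions in the rows $R$, and at most $\log n$ bad blocks in each row, such that the following holds. For $x$ uniform in $F''$, with probability at least $1-2/n^2$, every row of $R$ satisfies*

$$\sum_{e}\tau_e^2\le\Lambda:=c_1(\kappa\log n+h\log^3n).$$

*Here $e$ ranges over the positions of the row outside its bad blocks, and $c_1$ is an absolute constant.*

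**Proof.** There are $N\le hL$ blocks. For a set $S$ of blocks, write $\beta_F(x,S)$ for the bias of their union, and let $|S|$ count blocks. Put $\lambda:=2hL+4h\log n+1$.

*An order for each typical matrix.* Fix a set $S$ of blocks and a block $A\notin S$ with $m$ positions. Let $x$ be uniform in $F$. Given $x_S$, the values of $x_A$ with conditional probability below $2^{-\lambda}C^{-m}$ have total probability at most $2^{-\lambda}$. Hence

$$\beta_F(x,S\cup\{A\})-\beta_F(x,S)\ge-\lambda \tag{3}$$

fails for at most a $2^{-\lambda}$ fraction of $F$. There are at most $4^N$ pairs $(S,A)$, and $4^N2^{-\lambda}\le n^{-4h}/2$. So at least half of the members of $F'$ satisfy (3) for all pairs.

For such a matrix $x$, the function $f(S):=\beta_F(x,S)+\lambda|S|$ is monotone and has $f(\emptyset)=0$. By (2), it satisfies the hypothesis of Lemma 2.2 with

$$K:=\kappa+\lambda L=O(\kappa+h\log^2n).$$

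We obtain an order of the blocks and a set of bad blocks for $x$.

*One order for many matrices.* There are at most $(2N)^N$ choices for the order and the bad set. Let $F''$ consist of the matrices with the most frequent choice. Then $|F''|\ge2^{-\eta}|F|$, where

$$\eta:=4h\log n+1+N\log(2N)=O(h\log^2n).$$

Order the positions block by block, and arbitrarily within each block. From now on, $x$ is uniform in $F''$. Put $\delta:=1/(n^2hL)$ and $\rho_e:=C\,p_e(x_e)$.

*Passing from $F$ to $F''$.* Let $A$ be a block that is not bad, and let $S$ be the set of blocks before it. Summing over the possible values of $x_S$ shows that, except with probability $\delta$,

$$|F''[x,S]|\ge\delta\,2^{-\eta}\,|F[x,S]|.$$

In this case, since $F''[x,S\cup\{A\}]\subseteq F[x,S\cup\{A\}]$, we get

$$\sum_{e\in A}\log\rho_e\le\beta_F(x,S\cup\{A\})-\beta_F(x,S)+\eta+\log\tfrac1\delta\le2K+\eta+\log\tfrac1\delta. \tag{4}$$

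*From likelihoods to distances.* Given the entries before $e$, the expectation of $\rho_e^{-1/2}$ is $\sum_y\sqrt{p_e(y)/C}$. By (F2), this is at most $\exp(-\tau_e^2/2)$.

Fix a row and let $e$ range over its positions outside bad blocks. Then $\prod_e\rho_e^{-1/2}\exp(\tau_e^2/2)$ has expectation at most $1$. By Markov's inequality, except with probability $\delta$,

$$\sum_e\tau_e^2\le\sum_e\ln\rho_e+2\ln\tfrac1\delta. \tag{5}$$

With probability at least $1-(N+h)\delta\ge1-2/n^2$, inequality (4) holds for all blocks that are not bad and (5) holds for all rows. A row has $L$ blocks, so its sum is at most

$$L\big(2K+\eta+\log\tfrac1\delta\big)+2\ln\tfrac1\delta=O(\kappa\log n+h\log^3n).\qquad\blacksquare$$

### 2.3 Planting the Conflicts

We choose the blocks so that the bad blocks cannot contain most of the edges inside any large set of nodes.

**Lemma 2.4.** *One can assign a class $\chi(v,u)\in[L]$ to every ordered pair of distinct nodes so that the following holds. Let $U$ be any set of $s\ge400L$ nodes. For $v\in U$, let $Z_v\subseteq[L]$ be any set of at most $\log n$ classes. Then at most $s^2/200$ ordered pairs $(v,u)$ in $U$ have $\chi(v,u)\in Z_v$.*

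**Proof.** Choose the classes independently and uniformly. For fixed $U$ and $(Z_v)$, the expected number of such pairs is at most $s^2/1200$. By (F1), the number exceeds $s^2/200$ with probability at most $2^{-s^2/200}\le2^{-2Ls}$. There are at most $n^s2^{Ls}$ choices of $U$ and $(Z_v)$, and $\sum_{s\ge1}(n2^{-L})^s<1$. $\blacksquare$

**Proof of Lemma 2.1.** Partition each row of node $v$ into $L$ blocks by placing column $u$ in block $\chi(v,u)$. Apply Lemma 2.3 at every node with $R_v\ne\emptyset$. The other nodes take any member of $F'_v$. Put

$$s:=\big\lceil\max\{40000\Lambda,\ 400L,\ 96h\ln n\}\big\rceil=O(\kappa\log n+h\log^3n).$$

A *selection* is a set $U$ of exactly $s$ nodes together with colors $a_v\in R_v$ for $v\in U$. It suffices to find inputs for which every selection has a conflict.

*The targets.* Number the rows of each $R_v$ by distinct elements of $\mathbb Z_h$. Independently for every edge $\{u,v\}$ with $u<v$, draw a uniform shift $\pi_{uv}\in\mathbb Z_h$ and independent uniform names $(z_i)_{i\in\mathbb Z_h}$ from $[C]$. On this edge, row number $i$ of $u$ has target $z_i$, and row number $j$ of $v$ has target $z_{j+\pi_{uv}}$. These two rows are *linked* if $i=j+\pi_{uv}$.

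Linked rows have the same target, and a given pair of rows is linked with probability $1/h$. For any single node, its targets and the shifts on its edges are mutually independent and uniform.

*The inputs.* Node $v$ generates its entries in the rows $R_v$ in the order of Lemma 2.3. At position $e$, it uses the target and fresh private coins to draw a value with distribution $p_e$. By (F2), this can be done so that, given all earlier steps, the value misses the target with probability $\tau_e$.

The generated entries are distributed as those of a uniform member of $F''_v$. Complete them to a matrix $x_v\in F''_v$. Let $\mathcal E$ be the event that the conclusion of Lemma 2.3 holds at all nodes. Then $\Pr[\mathcal E]\ge1-2/n$.

*One selection.* Fix a selection. Let $M$ be the number of edges inside $U$ whose two selected rows are linked. For $v\in U$, let $X_v$ be the number of these edges at $v$ on which row $a_v$ misses its target. Let

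$$Y_v:=\sum_{u\in U\setminus\{v\}}\tau_{(a_v,u)},$$

where the distances are those in the process of node $v$. If neither endpoint misses on a linked edge, the two colors conflict. So a selection without a conflict satisfies

$$\sum_{v\in U}X_v\ge M. \tag{6}$$

We make three estimates. First, $M$ is binomial with mean $\binom s2/h\ge s^2/(4h)$. By (F1),

$$\Pr\big[M\le s^2/(8h)\big]\le\exp\big(-s^2/(32h)\big). \tag{7}$$

Second, by Lemma 2.4, positions in bad blocks contribute at most $s^2/200$ to $\sum_vY_v$. On the event $\mathcal E$, the Cauchy–Schwarz inequality shows that the other positions contribute at most $\sqrt{s\Lambda}\le s/200$ to each $Y_v$. Hence $\mathcal E$ implies

$$\sum_{v\in U}Y_v\le s^2/100. \tag{8}$$

Third, follow the process of one node $v\in U$, without conditioning on $\mathcal E$. Reveal the shift of the edge $\{u,v\}$ when position $e=(a_v,u)$ is generated. Given the earlier steps, this position contributes to $X_v$ with probability $\tau_e/h$. Since $\exp(2)-1<7$, we obtain

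$$\mathbb E\big[\exp(2X_v-7Y_v/h)\big]\le1.$$

The pair $(X_v,Y_v)$ depends only on the coins of $v$ and on the random choices on the edges at $v$. Every independent random variable thus affects at most two nodes. Finner's inequality (F3) gives

$$\mathbb E\Big[\exp\Big(\sum_{v\in U}(X_v-3.5\,Y_v/h)\Big)\Big]\le1,$$

and therefore

$$\Pr\Big[\sum_{v\in U}(X_v-3.5\,Y_v/h)\ge\frac{s^2}{16h}\Big]\le\exp\Big(-\frac{s^2}{16h}\Big). \tag{9}$$

Suppose that $\mathcal E$ holds and that the events in (7) and (9) do not occur. By (8),

$$\sum_{v\in U}X_v<\Big(\frac{3.5}{100}+\frac1{16}\Big)\frac{s^2}h<\frac{s^2}{8h}<M.$$

By (6), the selection then has a conflict.

*All selections.* There are at most $(nh)^s\le n^{2s}$ selections. Since $s\ge96h\ln n$, the probability that some selection has no conflict is at most

$$\frac2n+2n^{2s}\exp\Big(-\frac{s^2}{32h}\Big)\le\frac2n+2n^{-s}<1.$$

So suitable inputs exist. $\blacksquare$

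## 3 Randomized Algorithms and Seed Length

Call a color *available* if it does not conflict with the color of an already colored neighbor. An uncolored node always has more available colors than uncolored neighbors. It knows which colors are available, provided that each node, once colored, sends the name of its color over every incident edge.

**Observation 3.1.** *Coloring with private names can be solved in $O(\log n)$ randomized CONGEST rounds with high probability. If every node has $n^3$ colors, it can be solved with probability at least $1-1/n$ in zero rounds, using $O(\log n)$ shared random bits.*

**Proof.** We use the usual color trials [Joh99]. With probability $1/2$, an uncolored node tries a uniformly random available color and sends its names to its neighbors. It keeps the color if there is no conflict.

Suppose that a node with $k$ available colors tries one. Each of its at most $k-1$ uncolored neighbors causes a conflict with probability at most $1/(2k)$. So every uncolored node is colored with probability at least $1/4$ in each iteration, and $O(\log n)$ iterations suffice.

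For the second claim, restrict every node to $\ell'$ colors, where $\ell'\in(n^3/2,n^3]$ is a power of two. Choose the colors by applying a pairwise independent hash function to the identifiers. A conflict occurs with probability at most $\binom n2/\ell'\le1/n$. $\blacksquare$

**Proof of Corollary 1.3.** Let the algorithm use $T$ rounds and bandwidth $B\ge\log n$. Run it for all $2^\sigma$ values of its random bits in parallel. In one more round, neighbors exchange the names of their outputs in all runs. In another round, each node tells all nodes in which runs it has a conflict. Everyone then adopts the first run without a conflict.

This deterministic algorithm uses $T+2$ rounds and bandwidth $O(2^\sigma B)$. Theorem 1.2 gives $2^\sigma=\Omega\big(n/(B(T+2)^2\log^6n)\big)$. $\blacksquare$

## 4 Deterministic Algorithms in CONGEST and the CONGESTED CLIQUE

**Proof of Theorem 1.5.** Restrict each node to its first $\deg(v)+1$ colors. We describe an iteration that colors a constant fraction of the uncolored nodes.

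Let $k_v$ be one plus the number of uncolored neighbors of $v$. Node $v$ sends $k_v$ to its neighbors and picks a set $A_v$ of $k_v$ available colors. Choose a sufficiently large prime $P=\operatorname{poly} n$. A seed from $\mathbb Z_P^2$ defines an affine hash function that assigns pairwise independent uniform values $H(v,a)\in[P]$ to all pairs of a node and a color.

An uncolored node $v$ *claims* a color $a$, available or not, if $H(v,a)<\lfloor P/(4k_v)\rfloor$. This has probability $p_v\in[1/(8k_v),1/(4k_v)]$. Node $v$ *wins* $a\in A_v$ if it claims $a$ and no uncolored neighbor $u$ with $k_u\ge k_v$ claims a color that conflicts with $a$. Colors won by adjacent nodes never conflict.

Each neighbor has at most one color that conflicts with $a$. By pairwise independence, $v$ therefore wins a given $a\in A_v$ with probability at least $3p_v/4$. By inclusion–exclusion, it wins some color with probability at least

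$$\tfrac34k_vp_v-\tfrac12(k_vp_v)^2\ge\tfrac58k_vp_v\ge\tfrac1{16}.$$

Claims do not depend on availability, and the conflicts are known. So each node can decide, for every seed and without communication, whether it wins a color.

The nodes now repeatedly split the set of remaining seeds into two halves and keep the half with the larger average number of winners. One such step aggregates two $O(\log n)$-bit sums. This takes $O(D)$ rounds over a BFS tree, or $O(1)$ rounds in the CONGESTED CLIQUE.

After $O(\log n)$ steps one seed remains, and under it at least $1/16$ of the uncolored nodes win. Each winner takes a color that it won. After $O(\log n)$ iterations, all nodes are colored. $\blacksquare$

**Proof of Theorem 1.4.** Number the nodes by $[n]$. Let $g:=\min\{n,\lceil\sqrt{nB/\log n}\rceil\}$. Split the nodes into $\lceil n/g\rceil$ groups of size at most $g$, and color the groups one after another.

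Number the nodes of the current group by elements of $[g]$. Each of them keeps one more available color than it has neighbors in the group, so it keeps at most $g$ colors. It sends the names of these colors to each of its neighbors in the group, as follows. The $i$-th name from $u$ to $v$, for $i\in[g]$, is relayed through node

$$\big((u+v)g+i\big)\bmod n.$$

For a fixed sender, the numbers $(u+v)g+i$ are distinct and lie in an interval of length $g^2$. The same holds for a fixed receiver. Each link therefore carries at most $\lceil g^2/n\rceil$ names in each of the two hops. This amounts to $O(B)$ bits, so the exchange takes $O(1)$ rounds.

Both endpoints of every edge inside the group now know which of their kept colors conflict. Theorem 1.5 colors the group in $O(\log^2n)$ rounds. Its nodes then send the names of their chosen colors to all their neighbors. The total is $O(\lceil n/g\rceil\log^2n)$ rounds, as claimed. $\blacksquare$

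## 5 Basic Probabilistic Tools

**(F1) Chernoff bounds.** Let $X$ be a sum of independent $\{0,1\}$-variables with mean $\mu$. Then $\Pr[X\le\mu/2]\le\exp(-\mu/8)$. Moreover, $\Pr[X\ge r]\le2^{-r}$ for every $r\ge6\mu$.

**(F2) Total variation distance.** Let $p$ and $q$ be distributions on a finite set with total variation distance $\tau$. Given a sample $z$ from $q$ and independent coins, one can produce a sample $y$ from $p$ with $\Pr[y\ne z]=\tau$. Moreover,

$$\sum_y\sqrt{p(y)q(y)}\le\sqrt{1-\tau^2}\le\exp(-\tau^2/2).$$

**(F3) Finner's inequality [Fin92].** Let $f_1,\dots,f_k$ be nonnegative functions of a finite collection of independent random variables. If every variable is an argument of at most two of the functions, then

$$\mathbb E\Big[\prod_if_i\Big]\le\prod_i\big(\mathbb E[f_i^2]\big)^{1/2}.$$
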